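# Distorted stochastic dominance: a characterization through suprema

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which stochastic orders allow two benchmarks to be merged into one, that is, admit suprema. We consider closed partial orders on finite lotteries that extend first-order stochastic dominance, are location–scale invariant, and are preserved when the upper tails of two lotteries are replaced by a common prize. We also require that a sure gain dominate a gamble between nothing and a slightly larger gain. We prove that such an order has suprema on every finite set of prizes and on every finite set of equally likely scenarios if and only if it is the distorted stochastic dominance of Lando and Bertoli-Barsotti, for a continuous and strictly increasing distortion function. No independence axiom or functional representation is assumed. If the requirement on sure gains is replaced by a common ratio property, exactly the power-distorted orders and first-order dominance remain. Finally, we drop location–scale invariance for orders whose lower-tail certainty equivalents are strictly increasing. Suprema then exist on every finite set of prizes exactly when these equivalents determine the order and satisfy a recursion.

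## 1. Introduction

A stochastic dominance relation is usually built in two steps. One first adopts a model of choice under risk, and then declares that a prospect dominates another if all decision makers in some class agree. For *first-* and *second-order stochastic dominance* (FSD, SSD), expected utility and the dual theory of Yaari (1987) lead to the same relations. Between FSD and SSD they do not. Classes of utility functions yield the continua of Fishburn (1976, 1980), Müller et al. (2017) and Huang et al. (2020). Probability weighting yields the *distorted stochastic dominance* (DSD) of Lando and Bertoli-Barsotti (2019), which is SSD between distributions transformed by a common distortion function $H$. Power distortions give the subfamily called *power-DSD* (PDSD).

One would like to select among these proposals by properties of the orders themselves, without first choosing a model. We study one such property. Under FSD or SSD, the requirement that a prospect dominate two benchmarks is equivalent to the requirement that it dominate a single one, their supremum. This is true when the prizes are fixed and the probabilities vary. It is also true when there are $n$ equally likely scenarios, or individuals, and the payoffs vary.

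The lattice structure of the classical orders was studied by Kertz and Rösler (2000), Müller and Scarsini (2006) and Nendel (2019). For majorization and the Lorenz order, see Bapat (1991), Cicalese and Vaccaro (2002) and Cuff et al. (2012). Mao, Wang and Wu (2022) use suprema to aggregate risk models. They and Chambers et al. (2024) characterize functionals that commute with suprema. In all these works the order is given. Axiomatic studies in which the order is unknown usually start from a linear structure. Dubra et al. (2004) assume independence, Maccheroni (2004) assumes dual independence, and Mao, Wang and Zhao (2026) select fractional orders by invariance laws on sets of utility functions.

We assume no linear structure. In section 2, we impose five elementary conditions: monotonicity, closedness, stability under truncation, location–scale invariance and a minimal form of caution. Under these conditions, the existence of suprema in the two settings above forces the order to be DSD. Probability weighting and linearity in the quantile function are therefore conclusions of the theorem.

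In section 3, we replace caution with a common ratio property and obtain exactly PDSD and FSD. We deduce characterizations of the classical orders and give examples showing the role of the hypotheses. In section 4, we dispense with location–scale invariance, at the price of a strict monotonicity assumption. Proofs are given in the Appendix.

## 2. Orders with suprema

A *lottery* is a random variable (RV) with finitely many values, called prizes. Only distributions matter, so we identify a lottery $X$ with its right-continuous quantile function and write $X(t)$ for its prize at rank $t\in[0,1)$. Its cumulative distribution function (CDF) is $F_X$. Real numbers are identified with sure lotteries. FSD, written $X\ge_1Y$, is the pointwise order of quantile functions.

A distortion function is a non-decreasing map $H:[0,1]\to[0,1]$ with $H(0)=0$ and $H(1)=1$.

**Definition 1 (Lando and Bertoli-Barsotti 2019).** Let $H$ be a continuous and strictly increasing distortion function. The order $H$-DSD is defined by
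$$X\ge_HY\iff\int_0^pX(t)\,dH(t)\ge\int_0^pY(t)\,dH(t),\quad\forall p\in[0,1].$$

The choice $H(t)=t$ gives SSD, written $\ge_2$.

For $0<p\le1$ and $a\le b$, let $(a,p;b)$ be the lottery equal to $a$ on $[0,p)$ and to $b$ on $[p,1)$. For $M\ge X(p-)$, let $X^{p,M}$ be the lottery equal to $X$ on $[0,p)$ and to $M$ on $[p,1)$.

Throughout, $\succeq$ is a reflexive, transitive and antisymmetric relation on lotteries. We consider the following conditions.

*P1) Monotonicity.* $X\ge_1Y$ implies $X\succeq Y$.

*P2) Closedness.* If $X_j\succeq Y_j$ for all $j$, and the two sequences are uniformly bounded and converge in distribution to lotteries $X,Y$, then $X\succeq Y$.

*P3) Truncation.* $X\succeq Y$ implies $X^{p,M}\succeq Y^{p,M}$ whenever both are defined.

*P4) Location–scale invariance.* $X\succeq Y$ implies $a+bX\succeq a+bY$ for all $a\in\mathbb R$ and $b>0$.

*P5) Caution.* For every $u\in(0,1)$ there is an $\varepsilon>0$ such that $1\succeq(0,u;1+\varepsilon)$.

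P3 says that dominance survives when the best outcomes are equalized. It is related to the ordinal independence of Green and Jullien (1988), but it does not presuppose probability weighting. Indeed, for $y=Y(p-)$,
$$F_{Y^{p,M}}-F_{X^{p,M}}\ \ge\ (F_Y-F_X)\mathbf 1_{(-\infty,y)}=F_{\min(Y,y)}-F_{\min(X,y)}.\tag{1}$$
Hence an order generated by increasing utilities satisfies P3 as soon as it is preserved by capping payoffs. This applies to SSD and to the orders of Müller et al. (2017); see also Mao, Wu and Hu (2022).

P5 formalizes the comparison with which Lando and Bertoli-Barsotti motivate their family. It only asks that a sufficiently small additional gain should not justify a given probability of losing everything.

Let $\mathcal L(A)$ be the set of lotteries with prizes in a finite set $A$. Let $\mathcal L_n$ be the set of lotteries with $n$ equally likely, not necessarily distinct, outcomes. These are the lotteries that are constant on each cell $[(i-1)/n,i/n)$.

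**Definition 2.** Let $X,Y$ belong to a set $\mathcal C$ of lotteries. A lottery $J\in\mathcal C$ is their *supremum in* $\mathcal C$ if, for every $Z\in\mathcal C$,
$$Z\succeq J\iff Z\succeq X\text{ and }Z\succeq Y.$$

*S1) Fixed prizes.* For every finite $A$, any two members of $\mathcal L(A)$ have a supremum in $\mathcal L(A)$.

*S2) Fixed scenarios.* For every $n$, any two members of $\mathcal L_n$ have a supremum in $\mathcal L_n$.

No compatibility is required between suprema taken in different sets. Our main result is the following.

**Theorem 1**

A partial order on lotteries satisfies P1–P5, S1 and S2 iff it is $H$-DSD for a continuous and strictly increasing distortion function $H$. This function is unique and is given by
$$H(u)=1-\min\{c:\ c\succeq(0,u;1)\},\qquad0<u<1.$$

Thus the comparisons between sure amounts and binary gambles determine all the others. The result extends to bounded RVs. If a partial order on bounded RVs satisfies P1 and P2 on that domain, and its restriction to lotteries satisfies the other conditions, then it is $H$-DSD on all bounded RVs.

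The proof rests on a quantity that can be defined from the order alone.

**Definition 3.** Assume P1–P3 and let $0<p\le1$. Write $X\succeq_{[p]}Y$ if $X^{p,M}\succeq Y^{p,M}$; by P3, this does not depend on $M$. The *tail equivalent* of $X$ at $p$ is
$$V_p(X)=\min\{c:\ c\succeq_{[p]}X\}.$$

For SSD, $V_p(X)$ is the mean of the worst fraction $p$ of the outcomes. In general, $V_p$ need not be additive, continuous or strictly increasing. The two conditions on suprema play different parts. S1 produces the distortion function.

**Lemma 1**

Under P1–P5 and S1, there is a continuous and strictly increasing distortion function $H$ such that
$$V_p(a,u;b)=\frac{H(u)}{H(p)}\,a+\Big(1-\frac{H(u)}{H(p)}\Big)b,\qquad0<u\le p\le1.$$

S2 then forces the tail equivalents to respond to the highest prize in the tail. This allows us to extend the formula from binary lotteries to all lotteries.

## 3. Power-DSD and the classical orders

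PDSD of order $1+1/k$ is $H$-DSD for $H(t)=t^k$, $k>0$. For $k\ge1$, it runs from SSD towards FSD. Lando and Bertoli-Barsotti proposed it for its tractability and its interpretation through sample maxima. We show that a familiar condition singles it out.

Let $\lambda X\oplus(1-\lambda)Z$ be the lottery with CDF $\lambda F_X+(1-\lambda)F_Z$.

*P6) Common ratio.* If $0<\lambda<1$ and $M$ is at least as large as all prizes of $X$ and $Y$, then
$$X\succeq Y\iff\lambda X\oplus(1-\lambda)M\succeq\lambda Y\oplus(1-\lambda)M.$$

**Theorem 2**

A partial order on lotteries satisfies P1–P4, P6, S1 and S2 iff it is either FSD or PDSD of order $1+1/k$ for some $k\in(0,\infty)$.

The next result characterizes the classical orders without reference to concave utilities or to transfers.

**Corollary 1**

Let $\succeq$ satisfy P1–P4, S1 and S2.

1) If $E(X)\succeq X$ for all $X$, and $X\succeq Y$ implies $E(X)\ge E(Y)$, then $\succeq$ is SSD.

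2) Suppose that $\succeq$ satisfies independence: $X\succeq Y$ iff $\lambda X\oplus(1-\lambda)Z\succeq\lambda Y\oplus(1-\lambda)Z$, for every $Z$ and $\lambda\in(0,1)$. Then $\succeq$ is FSD or SSD.

In particular, under P1–P4, every utility-generated order strictly between FSD and SSD fails S1 or S2.

### 3.1. Some examples

None of P2–P5, S1 and S2 can be removed from Theorem 1. Each order below satisfies all the conditions except the one indicated, and none is a DSD.

*Example 1 (P2).* Rank two distinct lotteries by their prizes at the first rank where they differ. This order is total, so suprema exist.

*Example 2 (P3).* Let $K_X(p)=E(X)+\int_0^pX(t)\,dt$, and let $X\succeq Y$ iff $K_X\ge K_Y$ on $[0,1]$. The functions $K_X$ are the convex piecewise linear functions with $K(1)=2K(0)$. Their pointwise maximum gives S1, and its linear interpolation at the points $i/n$ gives S2. Here $(0,\tfrac12;4)\succeq1$, which no DSD allows.

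*Example 3 (P4).* Let $X\succeq Y$ iff $e^X\ge_2e^Y$. Suprema are inherited from SSD.

*Example 4 (P5).* FSD.

For a step function $f$ that vanishes near $-\infty$, put
$$If(t)=\int_{-\infty}^t(t-x)^{-1/2}f(x)\,dx.$$
The last two examples are verified in the Appendix.

*Example 5 (S2).* Let $X\succeq Y$ iff $IF_X\le IF_Y$ on $\mathbb R$. This is Fishburn's order of degree $3/2$.

*Example 6 (S1).* Extend quantile functions by zero to negative ranks, and let $X\succeq Y$ iff $IX\ge IY$ on $[0,1]$.

## 4. Orders without location–scale invariance

We say that the tail equivalents are *strictly increasing* if $V_p(X)>V_p(Y)$ whenever $X\ge Y$ on $[0,p)$ and the two lotteries do not coincide there. Under this assumption, S1 can be characterized without P4 or S2.

**Theorem 3**

Let $\succeq$ satisfy P1–P3 and have strictly increasing tail equivalents. Then S1 holds iff both of the following hold.

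1) $X\succeq Y$ iff $V_p(X)\ge V_p(Y)$ for all $p\in(0,1]$.

2) If $0<p<q\le1$ and $X=z$ on $[p,q)$, then
$$V_q(X)=V_q\big(V_p(X),p;z\big).\tag{2}$$

In this case, the supremum $J$ of $X$ and $Y$ does not depend on the set of prizes, and $V_p(J)=\max\{V_p(X),V_p(Y)\}$ for all $p$. If P4 also holds, then $\succeq$ is a DSD.

Equation (2) says that a lower tail affects later comparisons only through its equivalent. A recursion of this kind was postulated by Bossert (1990) in his axiomatization of the single-series Ginis. Here it is derived from the existence of suprema.

For instance, let $v$ be continuous and strictly increasing, and let $X\succeq Y$ iff $v(X)\ge_Hv(Y)$. Then
$$V_p(X)=v^{-1}\Big(\frac1{H(p)}\int_0^pv(X)\,dH\Big),$$
and both conditions hold. For $H(t)=t$, this is dominance with respect to a function (Meyer 1977), which includes the orders between FSD and SSD of Huang et al. (2020).

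## 5. Conclusion

DSD was introduced by applying a probability weighting to SSD. We have shown that, among the orders satisfying P1–P5, it is the only family with suprema both for fixed prizes and for fixed equally likely scenarios. With the common ratio property in place of caution, only PDSD and FSD remain. Reflecting payoffs gives the corresponding statements for the risk-loving orders, with infima in place of suprema and with the reflected conditions.

We have not classified the orders obtained by dropping P3 or P5. We also do not know whether S2 and a form of caution can replace strict monotonicity in Theorem 3.

**APPENDIX**

All the lemmas below assume P1–P3. The first three use neither P4 nor P5.

**Lemma A1.**

1) The relation $\succeq_{[p]}$ is a closed partial order on the restrictions of lotteries to $[0,p)$. It extends the pointwise order and implies $\succeq_{[r]}$ for $r<p$. If $X\succeq Y$ and $X=Y$ on $[0,t)$, with $t<1$, then $X(t)\ge Y(t)$.

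2) $V_p$ is well defined and $X(0)\le V_p(X)\le X(p-)$. The first inequality is strict unless $X$ is constant on $[0,p)$. Moreover, $V_p(X)$ is isotonic with $\succeq_{[p]}$, non-decreasing in $p$, and lower semicontinuous in $X$ for the convergence in P2.

3) If $X=z$ on $[p,q)$, then $V_q(X)\le V_q(V_p(X),p;z)$.

4) Let $J$ be the supremum of $X,Y$ in $\mathcal L(A)$, respectively in $\mathcal L_n$. Suppose that $V_p(X),V_p(Y)\le c$, and that $c\in A$, respectively that $np$ is an integer. Then $V_p(J)\le c$. If also $X=c$, then $J=c$ on $[0,p)$.

*Proof*

1) The first assertions follow from P1–P3 by taking $M$ large. If $X(t)<Y(t)$, then for $p$ slightly larger than $t$ we have both $X\succeq_{[p]}Y$ and $Y\succeq_{[p]}X$. This contradicts antisymmetry.

2) We have $X(p-)\succeq_{[p]}X\succeq_{[p]}X(0)$. Closedness gives the existence of the minimum and lower semicontinuity. The remaining assertions follow from part 1.

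3) For $c=V_p(X)$ we have $(c,p;z)\succeq X^{p,z}$, and $X^{p,z}=X$ on $[0,q)$.

4) Take $M=\max A$, respectively $M$ large. Then $(c,p;M)$ is an upper bound of $X,Y$ in the relevant set, so $c\succeq_{[p]}J$. The last assertion follows by antisymmetry. ∎

**Lemma A2.** Assume S1. Let $0<p\le q\le1$ and $c<c'<z$. Suppose that $V_p(Y)\le c$, that $V_q(Y)\le c'$, and that $Y$ has no prize in $(c',z)$. Then there is a $t\in[p,q]$ such that
$$V_t(Y)\le V_t(c,p;c')\qquad\text{and}\qquad V_q(c,t;z)\le c'.$$

*Proof*

Let $A$ consist of $c,c',z$ and the prizes of $Y$. Let $J$ be the supremum of $c$ and $Y$ in $\mathcal L(A)$. By Lemma A1, $J=c$ on $[0,p)$ and $V_q(J)\le c'$.

Let $t$ be the largest number in $[p,q]$ such that $J\le c'$ on $[0,t)$. Then $J\le(c,p;c')$ on $[0,t)$, which gives the first inequality because $J\succeq Y$. Since $A$ does not meet $(c',z)$, we have $J\ge(c,t;z)$ on $[0,q)$, which gives the second. ∎

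**Lemma A3.** Assume S1. Let the last jump of $Y$ be at rank $r$, from $x$ to $z$, and let $c=V_r(Y)<x$. Suppose that:

i) $V_t(Y)>V_t(c,r;x)$ along some sequence $t\downarrow r$;

ii) $V_t(c,r;\zeta)$ is strictly increasing in $\zeta\ge c$, for every $t>r$;

iii) $V_t(c,r;z)\to c$ as $t\downarrow r$.

Then $V_q(Y)=V_q(c,r;z)$ for every $q>r$.

*Proof*

Put $c'=V_q(Y)$. By Lemma A1, $c'\le V_q(c,r;z)$. Let $A$ consist of $c,c'$ and the prizes of $Y$, so that $\max A=z$. The supremum $J$ of $c$ and $Y$ in $\mathcal L(A)$ equals $c$ on $[0,r)$ and satisfies $V_q(J)\le c'$. It therefore suffices to prove that $\zeta=J(r)$ equals $z$, since then $J=(c,r;z)$.

For all $t>r$ sufficiently close to $r$,
$$V_t(Y)\le V_t(J)=V_t(c,r;\zeta).\tag{3}$$
By i), $\zeta>x$. If $q$ is close to $r$, then $c'\le x$ by iii). In that case $z$ is the only element of $A$ above $x$, so $\zeta=z$. This proves the lemma for all $q$ close to $r$.

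For arbitrary $q$, inequality (3) now gives $V_t(c,r;z)\le V_t(c,r;\zeta)$ for $t$ close to $r$. By ii), $\zeta=z$. ∎

Under P4, define
$$\sigma(u,p)=1-V_p(0,u;1),\qquad0<u\le p\le1.$$
Tail equivalents commute with increasing affine maps, so
$$V_p(a,u;b)=\sigma(u,p)\,a+(1-\sigma(u,p))\,b.\tag{4}$$
By Lemma A1, $\sigma(p,p)=1$ and $0\le\sigma(u,p)<1$ for $u<p$. The function $\sigma$ is non-increasing in $p$ and non-decreasing in $u$. Lower semicontinuity of $V_p$ makes it right-continuous in $u$. Part 3 of Lemma A1 gives
$$\sigma(u,q)\ge\sigma(u,p)\,\sigma(p,q),\qquad u\le p\le q.\tag{5}$$
Finally, P5 is equivalent to $\sigma>0$ everywhere.

**Lemma A4.** Assume P4, P5 and S1. If $Y$ is not constant on $[0,q)$, then $V_r(Y)<V_q(Y)$ for $0<r<q$. Moreover, $\sigma(t,q)\to1$ as $t\uparrow q$.

*Proof*

Let $p<q$ be the rank of the first jump of $Y$, and put $c'=V_q(Y)>Y(0)$. Choose $z>c'$ such that $Y$ has no prize in $(c',z)$. For small $\varepsilon>0$, apply Lemma A2 with $c=c'-\varepsilon$. By (4), we obtain $t_\varepsilon\in[p,q]$ with
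$$V_{t_\varepsilon}(Y)\le c'-\varepsilon\,\sigma(p,t_\varepsilon)<c',\qquad1-\sigma(t_\varepsilon,q)\le\frac{\varepsilon}{z-c'}.$$
The first inequality implies $t_\varepsilon<q$. The second then gives the stated limit, by monotonicity of $\sigma(\cdot,q)$.

Since $\sigma(r,q)<1$, the second inequality also implies $t_\varepsilon>r$ for small $\varepsilon$. Hence $V_r(Y)\le V_{t_\varepsilon}(Y)<V_q(Y)$. ∎

**Proof of Lemma 1**

We show that (5) is an equality. Fix $u\in(0,1)$ and put $h(p)=\sigma(u,p)$ for $p\in[u,1]$. This function is positive, and it is strictly decreasing by Lemma A4.

Let $u\le p<q\le1$ and $h(q)<\alpha\le h(p)$. Apply Lemma A2 to $Y=(0,u;1)$, with $c=1-\alpha$, $c'=1-h(q)$ and $z=1$. We obtain $t\in[p,q]$ such that
$$h(t)\ge h(q)+(\alpha-h(q))\,\sigma(p,t),\qquad\alpha\,\sigma(t,q)\ge h(q).\tag{6}$$

*Continuity of $h$.* For $u\le t<q$, (5) gives $h(t)\ge h(q)\ge h(t)\sigma(t,q)$. Thus $h$ is left-continuous, by Lemma A4.

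Suppose that $h(p+)<h(p)$, and fix $\alpha$ strictly between these numbers. If the point $t$ in (6) exceeds $p$, then
$$h(p+)\ge h(q)+(\alpha-h(q))\,\sigma(p,1).$$
This is false for $q$ close to $p$. For such $q$ we must have $t=p$, and then (6) and (5) give
$$\alpha\,\sigma(p,q)\ge h(q)\ge h(p)\,\sigma(p,q).$$
This contradicts $\alpha<h(p)$. Hence $h$ is continuous.

*Equality in (5).* Fix $u\le w<q\le1$ and $\theta>1$. Let
$$S=\{t\in[w,q]:\ \sigma(t,q)\ge(h(q)/h(t))^\theta\}.$$
The set $S$ contains $q$. It also contains $s=\inf S$, because $h$ is continuous and $\sigma(\cdot,q)$ is right-continuous.

Suppose that $s>w$. By Lemma A4, choose $p\in[w,s)$ with $\sigma(p,s)\ge1/\theta$. Write $h(p)=(1+\delta)h(s)$, where $\delta>0$. Apply (6) with $s$ in place of $q$ and with $\alpha=h(p)$. Since $\sigma(p,t)\ge\sigma(p,s)$, the resulting $t\in[p,s]$ satisfies
$$\frac{h(t)}{h(s)}\ge1+\frac\delta\theta,\qquad\sigma(t,s)\ge\frac1{1+\delta}.$$
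In particular, $t<s$. Bernoulli's inequality $(1+\delta/\theta)^\theta\ge1+\delta$ gives $\sigma(t,s)\ge(h(s)/h(t))^\theta$. By (5),
$$\sigma(t,q)\ge\sigma(t,s)\,\sigma(s,q)\ge(h(q)/h(t))^\theta.$$
So $t\in S$, a contradiction. Thus $w\in S$. Letting $\theta\downarrow1$ gives $\sigma(u,w)\sigma(w,q)\ge\sigma(u,q)$, and (5) is an equality.

*The distortion function.* Put $H(u)=\sigma(u,1)$ and $H(0)=0$. Then $H(1)=1$ and $\sigma(u,p)=H(u)/H(p)$. On each interval $[u,1]$ we have $H=H(u)/h$, so $H$ is continuous and strictly increasing there. As $u\downarrow0$, the lottery $(0,u;1)$ converges to $1$. Lower semicontinuity of $V_1$ therefore gives $H(0+)=0$. The lemma follows from (4). ∎

**Lemma A5.** Assume P4, P5, S1 and S2. Let $X,Y\in\mathcal L_n$, $1\le i\le n$, $q=i/n$ and $r=(i-1)/n$.

1) If $X=Y$ on $[0,r)$ and $X<Y$ on $[r,q)$, then $V_q(X)<V_q(Y)$.

2) If $V_{j/n}(X)\ge V_{j/n}(Y)$ for $1\le j\le i$, then the supremum of $X,Y$ in $\mathcal L_n$ equals $X$ on $[0,q)$.

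*Proof*

Part 1 for all indices up to $i$ implies part 2 for $i$. Indeed, by Lemma A1, the supremum $J$ satisfies $V_{j/n}(J)=V_{j/n}(X)$ for $j\le i$. There can therefore be no first cell in $[0,q)$ on which $J$ and $X$ differ.

We prove part 1 by induction on $i$. It is immediate for $i=1$. Let $i>1$, and suppose to the contrary that $V_q(X)=V_q(Y)=d$. The lottery $Y$ is not constant on $[0,q)$, so Lemma A4 gives
$$c:=V_r(X)=V_r(Y)<d.$$
For $0<\lambda<1$, put
$$X_\lambda=c+\lambda(X-c),\qquad Y_\lambda=c+\lambda(Y-c).$$
Let $J$ be the supremum of $X_\lambda$ and $X$ in $\mathcal L_n$.

For $j<i$ we have $V_{j/n}(X)\le c$, and hence $V_{j/n}(X_\lambda)\ge V_{j/n}(X)$. Part 2 for $i-1$ gives $J=X_\lambda=Y_\lambda$ on $[0,r)$. On the other hand,
$$V_q(J)\ge d>c+\lambda(d-c)=V_q(Y_\lambda).$$
Both lotteries are constant on $[r,q)$, so $J>Y_\lambda$ there. Consequently $J\succeq_{[q]}Y_\lambda$.

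Let $\varepsilon_\lambda=\max|X_\lambda-X|$. The lottery $X+\varepsilon_\lambda$ is an upper bound of $X_\lambda$ and $X$ in $\mathcal L_n$. Thus
$$X+\varepsilon_\lambda\succeq J\succeq_{[q]}Y_\lambda.$$
Letting $\lambda\uparrow1$ gives $X\succeq_{[q]}Y$. Since also $Y\succeq_{[q]}X$, this contradicts antisymmetry. ∎

**Proof of Theorem 1**

*DSD satisfies the conditions.* This is the usual argument for SSD, after a change of variable. Put
$$L_X(s)=\int_0^sX(H^{-1}(t))\,dt.$$
The map $X\mapsto L_X$ is a bijection onto the convex piecewise linear functions on $[0,1]$ that vanish at $0$. Moreover, $X\ge_HY$ iff $L_X\ge L_Y$. Antisymmetry, P1, P2 and P4 follow. Truncation at $p$ leaves $L_X-L_Y$ unchanged up to $H(p)$ and makes it constant afterwards, which gives P3. P5 holds whenever $(1+\varepsilon)(1-H(u))\le1$.

The slopes of $\max(L_X,L_Y)$ are prizes of $X$ or $Y$, which gives S1. Its linear interpolation at the points $H(i/n)$ is the least majorant that is linear between those points. This interpolation is convex, which gives S2.

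*The conditions imply DSD.* Take $H$ from Lemma 1 and put
$$m_p(X)=\frac1{H(p)}\int_0^pX\,dH.$$
We claim that $V_p(Y)=m_p(Y)$ for all $p$ and all $Y\in\bigcup_n\mathcal L_n$. We use induction on the number of distinct prizes. Lemma 1 settles the case of at most two.

Let $Y$ have at least three prizes, with its last jump at $r$, from $x$ to $z$. The induction hypothesis applies to $Y^-=\min(Y,x)$. It gives $V_p(Y)=m_p(Y)$ for $p\le r$, and in particular $c:=V_r(Y)<x$.

There are arbitrarily large $n$ with $Y\in\mathcal L_n$. For these $n$ and $t=r+1/n$, Lemma A5 gives
$$V_t(Y)>V_t(Y^-)=m_t(Y^-)=m_t(c,r;x)=V_t(c,r;x).$$
This is hypothesis i) of Lemma A3. Hypotheses ii) and iii) follow from Lemma 1. Hence, for every $q>r$,
$$V_q(Y)=V_q(c,r;z)=m_q(c,r;z)=m_q(Y),$$
which proves the claim.

Let $X,Y\in\mathcal L_n$. If $X\succeq Y$, the claim and the isotonicity of $V_p$ give $X\ge_HY$. Conversely, if $X\ge_HY$, part 2 of Lemma A5 with $i=n$ gives $X\succeq Y$.

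For arbitrary $X,Y$, obtain $X_n$ by replacing $X$ with its supremum on each cell of length $1/n$. Obtain $Y_n$ from $Y$ in the same way, using the infimum. Then $X_n\ge_1X$ and $Y\ge_1Y_n$, and the sequences converge boundedly to $X,Y$. By P1 and P2, $X\succeq Y$ iff $X_n\succeq Y_n$ for all $n$. The same is true of $\ge_H$, so the orders coincide. This step applies equally to bounded RVs.

Finally, $V_1(0,u;1)=1-H(u)$ for $H$-DSD, which gives the formula for $H$ and its uniqueness. ∎

**Proof of Theorem 2**

FSD satisfies the conditions, with suprema given by pointwise maxima. PDSD satisfies P6 by the substitution $t\mapsto\lambda t$ in Definition 1, and the other conditions by Theorem 1.

Conversely, put $s(w)=\sigma(w,1)$. P6, applied to a constant and to $(0,w;1)$, gives $\sigma(pw,p)=s(w)$. The function $s$ is non-decreasing, and (5) gives $s(pw)\ge s(p)s(w)$.

If $s(w)>0$ for some $w<1$, then $s>0$ on $(0,1]$, so P5 holds. By Theorem 1, the order is $H$-DSD with $H=s$, and $H(pw)=H(p)H(w)$. Since $H$ is continuous and strictly increasing, $H(t)=t^k$ for some $k>0$.

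Otherwise $\sigma(u,p)=0$ whenever $u<p$. Given $X$ and $p$, we have $X\ge(X(0),u;X(p-))$ on $[0,p)$ for some $u<p$. By (4), $V_p(X)=X(p-)$. Hence $X\succeq Y$ implies $X\ge_1Y$, and P1 gives the reverse implication. ∎

**Proof of Corollary 1**

1) The assumptions give $V_1(X)=E(X)$. Thus P5 holds, and Theorem 1 applies with $H(u)=u$.

2) Independence implies P6. If the order is not FSD, Theorem 2 gives $H(t)=t^k$. For $c,u\in(0,1)$, we have $c\succeq(0,u;1)$ iff $1-c\le u^k$.

Mix both lotteries equally with the constant $0$. The comparison becomes $(0,\tfrac12;c)\succeq(0,\tfrac{1+u}2;1)$, which holds iff $(1-c)(2^k-1)\le(1+u)^k-1$. Therefore
$$(2^k-1)u^k=(1+u)^k-1,\qquad0<u<1.$$
The right side is asymptotic to $ku$ as $u\downarrow0$, so $k=1$. ∎

**Proof of Theorem 3**

Assume S1.

*Equation (2) for binary lotteries.* The only non-trivial case is $Y=(a,u;z)$ with $a<z$ and $u<p<q$. Put $c=V_p(Y)$ and $c'=V_q(Y)$, so that $a<c\le c'<z$. For $0<s<u$, let $Z=(a,s;c)$. Let $J$ and $W$ be the suprema of $Z,Y$ in $\mathcal L(\{a,c,c',z\})$ and $\mathcal L(\{a,c,z\})$, respectively. Lemma A1 gives
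$$J=a\text{ on }[0,s),\qquad J(s)\ge c,\qquad V_p(J)=V_p(W)=c,\qquad V_q(J)=c'.$$
By strict monotonicity, $J$ cannot be at most $c$ throughout $[0,p)$. Let $t<p$ be the first rank at which $J>c$.

The lottery $J^{t,z}$ is an upper bound of $Z,Y$ with prizes in $\{a,c,z\}$. Hence $J^{t,z}\succeq W\succeq J$. It follows that $W=J$ on $[0,t)$ and $W(t)\ge J(t)>c$. Therefore $W=J^{t,z}\ge_1J$. Since $V_p(W)=V_p(J)$, strict monotonicity forces $J(t)=z$.

Thus $J\ge_1Z^{p,z}$, and so $V_q(Z^{p,z})\le c'$. Letting $s\downarrow0$ gives $V_q(c,p;z)\le c'$. The opposite inequality is part 3 of Lemma A1.

*A limit.* Let $c<z$, $p<1$ and $c^+=\lim_{t\downarrow p}V_t(c,p;z)\ge c$. For $p<t<1$, the binary case of (2) gives $V_1(c,p;z)\ge V_1(c^+,t;z)$. Lower semicontinuity then gives $V_1(c,p;z)\ge V_1(c^+,p;z)$. By strict monotonicity $c^+=c$, that is,
$$\lim_{t\downarrow p}V_t(c,p;z)=c.\tag{7}$$

*Equation (2) in general.* We use induction on the number of prizes. Let $Y$ have at least three, with its last jump at $r$, from $x$ to $z$. Put $Y^-=\min(Y,x)$ and $c=V_r(Y)<x$. For $q\le r$, equation (2) follows from the induction hypothesis for $Y^-$. For $t>r$, strict monotonicity and the same hypothesis give
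$$V_t(Y)>V_t(Y^-)=V_t(c,r;x).$$
By (7) and Lemma A3, $V_q(Y)=V_q(c,r;z)$ for all $q\ge r$. The binary case now gives (2) for $r\le p<q$.

*Condition 1.* One implication is in Lemma A1. Suppose that $V_p(X)\ge V_p(Y)$ for all $p$. Then $X(0)\ge Y(0)$, so by P2 there is a largest $t\in(0,1]$ with $X\succeq_{[t]}Y$.

Assume that $t<1$, and choose $q>t$ such that $X$ is constant on $[t,q)$. Let $A$ consist of $V_q(X)$ and the prizes of $X,Y$. Let $J$ be their supremum in $\mathcal L(A)$. Since $X^{t,\max A}$ is an upper bound, $J=X$ on $[0,t)$. We have $J(t)\ge X(t)$, and equality would contradict the maximality of $t$. Strict monotonicity gives $V_q(J)>V_q(X)$, contradicting part 4 of Lemma A1. Hence $t=1$.

*The converse.* Assume conditions 1 and 2, and set $V_0(X)=X(0)$. The function $t\mapsto V_t(X)$ is left-continuous by P2. It is right-continuous by (2) and (7), whose derivation from (2) did not use S1.

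Given $X,Y$, define
$$J(t)=\begin{cases}X(t)&\text{if }V_t(X)>V_t(Y),\\Y(t)&\text{if }V_t(X)<V_t(Y),\\\max\{X(t),Y(t)\}&\text{otherwise.}\end{cases}$$
Consider an interval on which both lotteries are constant, say with $X\le Y$. By (2), once $V_t(X)\le V_t(Y)$ holds, it persists on that interval. Together with continuity, this shows that $J$ is a right-continuous step function.

The function $J$ has no downward jump. Near a rank where the tail equivalents differ, it follows one of the two lotteries. At any other rank, it takes the larger prize. Hence $J$ is a lottery whose prizes are among those of $X$ and $Y$.

Partition $[0,1)$ into finitely many intervals, on each of which $J$ is constant and follows a lottery with the larger tail equivalent. Applying (2) successively on these intervals gives
$$V_t(J)=\max\{V_t(X),V_t(Y)\}\quad\text{for all }t.$$
By condition 1, $J$ is the supremum among all lotteries. This proves S1 and the assertion about $J$.

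Finally, suppose that P4 holds. Strict monotonicity gives $\sigma>0$, and hence P5. Lemma 1 and (2) then give $V_p=m_p$, so condition 1 identifies the order as $H$-DSD. ∎

**Proof of the claims in Examples 5 and 6**

We use the classical identity
$$\int_x^s\frac{dr}{\sqrt{(r-x)(s-r)}\,(t-r)}=\frac{\pi}{\sqrt{(t-x)(t-s)}},\qquad x<s<t.$$
If $f$ is constant on $[s,t)$, this identity and Fubini's theorem give
$$If(t)=\sqrt{t-s}\,\left[2f(s)+\frac1\pi\int_{-\infty}^s\frac{If(r)}{\sqrt{s-r}\,(t-r)}\,dr\right].$$
When $If\ge0$ on $(-\infty,s]$, the bracket is non-increasing in $t$ and is at least $2f(s)$. This has two consequences.

a) If $If\ge0$ on $(-\infty,s]$, then $I(f\mathbf 1_{(-\infty,s)})\ge0$ everywhere.

b) If $f$ jumps only at $x_0<\dots<x_n$ and $If\ge0$ at these points, then $If\ge0$ on $(-\infty,x_n]$.

Direct integration also gives:

c) If $f$ has a jump of size $\Delta$ at $x$, then $If(x+\eta)=If(x)+2\Delta\sqrt\eta+O(\eta)$ as $\eta\downarrow0$.

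For both orders, c) gives antisymmetry, while P1, P2 and P4 are immediate. P3 follows from a), together with (1) in Example 5. By a) and b), $\sigma(u,1)=u^2$ in Example 5 and $\sigma(u,p)=1-\sqrt{1-u/p}$ in Example 6. Thus P5 holds in both cases.

In Example 6, let $X,Y\in\mathcal L_n$. A triangular linear system determines a function $J$, constant on each cell, with $IJ=\max(IX,IY)$ at the points $i/n$. By b), $IJ\ge IX,IY$ on $[0,1]$. At each interior grid point equality holds for $X$ or for $Y$. By c), the jump of $J$ there is at least the jump of that lottery. So $J$ is non-decreasing, and b) shows that it is the supremum in $\mathcal L_n$. Thus S2 holds. Since $\sigma(\tfrac14,1)\ne\sigma(\tfrac14,\tfrac12)\sigma(\tfrac12,1)$, Lemma 1 shows that S1 fails.

In Example 5, apply the same construction to $F_X,F_Y$ on the grid $A$, setting the resulting function equal to $1$ from $\max A$ onwards. By a)–c), this function is a CDF and gives the infimum of $X,Y$ in $\mathcal L(A)$. The set of common upper bounds of two lotteries in $\mathcal L(A)$ is therefore non-empty, compact and closed under pairwise infima. By P2 and the finite intersection property, it has a least element. Thus S1 holds. The order satisfies independence, and $\sigma(u,1)=u^2$ shows that it is neither FSD nor SSD. By Corollary 1, S2 fails. ∎
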